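\documentclass[10pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Supports and extremal points of $k$-wise independent laws]{On the supports and extremal points of $k$-wise independent Rademacher laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
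We study the polytope of laws of $k$-wise independent Rademacher vectors of length $N$, as $N\to\infty$ with $1\le k=o(N)$. It is defined by $D=\sum_{j=1}^k\binom Nj$ moment conditions. We prove that the number of independent uniform points of the cube needed to carry such a law is $(2+o(1))D$, in probability. We also prove that the polytope has $2^{(1+o(1))ND}$ extremal points, almost all of which have $(1-o(1))D$ atoms. The main step is an asymptotic form of Wendel's theorem, in which central symmetry is replaced by moment bounds and concentration of quadratic forms. It implies as well that $(2+o(1))d$ is the threshold for the convex hull of uniform random points of an arbitrary $d$-dimensional convex body to contain its barycentre.

\medskip

\noindent 2020 Classification: 60D05, 60E15, 52B05, 46B06
\end{abstract}

\maketitle

\section{Introduction}

Khintchine's inequality bounds the $L_p$ norm of a sum $\sum_{i\le N}a_i\eps_i$ of independent random signs by $C(p)\|a\|_2$. Pass and Spektor \cite{PS1,PS2} asked what remains of it under the following weaker assumption, and showed that for $k=2$ and $p>2$ the constant must grow like $N^{1/2-1/p}$.

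\begin{definition}
A probability measure $P$ on $\{-1,1\}^N$ is a \emph{$k$-wise independent Rademacher law} if its projection onto any $k$ coordinates is uniform. We write $\mathcal P(N,k)$ for the set of these laws, and say that a subset of the cube \emph{carries} $P$ if it contains the support of $P$.
\end{definition}

The set $\mathcal P(N,k)$ is a polytope. The worst case of Khintchine's inequality, or of any other estimate on an expectation, is therefore attained at an extremal point. Pass and Spektor close their paper by asking for the extremal points in the exchangeable setting. For the whole polytope, with which we are concerned here, the first open problem of Benjamini, Gurel-Gurevich and Peled \cite{BGP} is to say anything nontrivial about them. The faces of $\mathcal P(N,k)$ also matter in complexity theory. Under the Unique Games Conjecture, a predicate whose accepting set carries a pairwise independent law is approximation resistant \cite{AM}.

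Let $V(N,k)$ be the number of extremal points of $\mathcal P(N,k)$. Let $x_1,x_2,\ldots$ be independent uniform points of $\{-1,1\}^N$, and put
\[
T(N,k)=\min\big\{M:\ \{x_1,\ldots,x_M\}\text{ carries some }P\in\mathcal P(N,k)\big\}.
\]
We address two questions.
\begin{enumerate}
\item[1.] How large must a typical set be to carry a $k$-wise independent law? That is, how large is $T(N,k)$?
\item[2.] How large is $V(N,k)$, and how many atoms does a typical extremal point have?
\end{enumerate}

Both are questions about convex hulls. Write $x^S$ for the product of the coordinates of $x$ indexed by $S$, and set
\[
D=\sum_{j=1}^k\binom Nj,\qquad W(x)=(x^S)_{1\le|S|\le k}\in\R^D .
\]
Then $P\in\mathcal P(N,k)$ if and only if $\sum_xP(x)W(x)=0$. Thus $T(N,k)$ is the first time at which the convex hull of the $W(x_j)$ contains the origin. A law in $\mathcal P(N,k)$ is extremal if and only if $W$ maps its support to an affinely independent set. So an extremal law has at most $D+1$ atoms and is determined by its support. The laws carried by a given set form a face, and hence a set which carries any law in $\mathcal P(N,k)$ carries an extremal one. The familiar examples are much smaller than $D$: for fixed $k$, linear codes give laws with $O(N^{\lfloor k/2\rfloor})$ atoms \cite{ABI}.

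For independent copies $X_1,\ldots,X_M$ of a random vector in $\R^d$ with a density, Wagner and Welzl \cite{WW} proved that
\begin{equation}\label{wendel}
\PP\big(0\in\inter\conv\{X_1,\ldots,X_M\}\big)\le \PP\big(\mathrm{Bin}(M-1,\tfrac12)\ge d\big).
\end{equation}
The event on the left is open, so adding small Gaussian noise and applying Fatou's lemma extends \eqref{wendel} to all laws. Wendel's theorem \cite{We} says that equality holds for centrally symmetric densities, and the threshold is then $M=2d$. The same threshold holds for the vertices of the cube \cite{F}, which is our case $k=1$. For $k\ge2$ the vector $W(x_1)$ is not symmetric. Its coordinates are dependent, and some of its one-dimensional marginals are far from Gaussian, so universality theorems such as \cite{MS,OT} do not apply directly. For fixed $k$, Austrin and H{\aa}stad \cite{AH} showed that with high probability
\[
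c_kN^k\le T(N,k)\le C_kN^k\log N,
\]
and they removed the logarithm for $k=2$. The results of Hayakawa, Lyons and Oberhauser \cite{HLO1,HLO2} give an upper bound of order $C^kD$ for all $k$. We are not aware of an earlier determination of the threshold for any $k\ge2$.

In this paper we answer both questions whenever $N\to\infty$ and $1\le k=o(N)$. We prove that
\[
\frac{T(N,k)}{D}\longrightarrow2\quad\text{in probability},\qquad \log_2V(N,k)=(1+o(1))ND,
\]
and that almost all extremal points have $(1-o(1))D$ atoms (Theorems \ref{threshold} and \ref{count}). The upper bound on $T(N,k)$ comes from a general result, Theorem \ref{general}. It shows that Wendel's threshold holds for every centred isotropic random vector which satisfies mild moment bounds and whose quadratic forms concentrate. This class includes all isotropic log-concave measures. The lower bounds rest on a counting argument over a finite field. We leave open the range in which $k$ is proportional to $N$.

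\section{A general estimate}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes absolute constants, which may change from line to line.

\begin{theorem}\label{general}
Let $D\to\infty$ along a sequence. For each term let $X$ be a random vector in $\R^D$ with mean zero and identity covariance, and let $X_1,X_2,\ldots$ be independent copies of it. Suppose that, for some $1\le\kappa=D^{o(1)}$, some constant $c>0$ and all large $D$,
\begin{enumerate}
\item[(i)] $\EE\ip\theta X^4\le\kappa|\theta|^4$ for all $\theta\in\R^D$, and $\EE\max_{j\le D^2}|X_j|^2\le\kappa D$;
\item[(ii)] $\EE|\ip{BX}X-\tr B|\le D^{1-c}\|B\|$ for every symmetric matrix $B$ which commutes with all orthogonal maps preserving the law of $X$.
\end{enumerate}
Then, for every fixed $\delta>0$,
\[
\PP\big(0\in\inter\conv\{X_1,\ldots,X_M\}\big)\longrightarrow
\begin{cases}
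1&\text{if }M\ge(2+\delta)D,\\
0&\text{if }M\le(2-\delta)D.
\end{cases}
\]
\end{theorem}

The second case follows from \eqref{wendel}. For the first, we approximately project a Gaussian vector onto the cone of functionals which are nonnegative on the sample. We show that this projection, if it is not small, is negative at a new point with probability close to $1/2$. Half of the constraints would then be active, although there is room for only $D$ of them. So the cone is narrow, and a few more points reduce it to $\{0\}$.

Comparing a convex problem before and after the insertion of one point is the leave-one-out, or cavity, method; see \cite{EK,ST}. The difficulty here is to prove normality without independent coordinates. To do so we select the sample from a much larger population by means of Gaussian variables, and take the normality from the selection.

We use two known inequalities. Put $A=\kappa\log D$. For independent positive semidefinite $D\times D$ matrices $Q_j$, one has $\EE\|\sum Q_j\|\le C\|\sum\EE Q_j\|+C\log D\,\EE\max\|Q_j\|$ (see \cite{Tr}). By (i), this gives
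\begin{equation}\label{matrix}
\EE\Big\|\sum_{j\le n}X_jX_j^T\Big\|\le C(n+AD),\qquad n\le D^2 .
\end{equation}
Next, let $G$ be a standard Gaussian vector and $f$ a smooth function such that $f(G)$ has a finite fourth moment, mean $a$ and variance $s^2$. Put
\[
\Theta=(\EE|\nabla f(G)|^4)^{1/4}(\EE\|\nabla^2f(G)\|^4)^{1/4}.
\]
Chatterjee \cite[Theorem 2.2]{Ch} proved that the total variation distance from the law of $f(G)$ to $\mathcal N(a,s^2)$ is at most $C\Theta/s^2$. Let $d$ be the distance between laws obtained by testing against $1$-Lipschitz functions bounded by $1$. The $d$-distance between these two laws is also at most $2s$, so
\begin{equation}\label{clt}
d\big(\mathrm{law}(f(G)),\mathcal N(a,s^2)\big)\le C\Theta^{1/3}.
\end{equation}

We now set up the convex problem. Fix $0<\delta<1$ and put
\[
L=A^{16},\qquad K=D^\eta,\qquad n=\lceil(2+\delta)KD\rceil,
\]
where $\eta>0$ is a sufficiently small constant depending only on $c$. We take $D$ large, so that $\kappa\le L\le K$. Call a quantity \emph{negligible} if it is $O(D^{-c'})$ for some constant $c'>0$. Thus $1/K$ is negligible. By the choice of $\eta$, so are the finitely many expressions below of the form $K^CD^{-b}$, in which $b>0$ is $c$ or an absolute constant. Since $L=D^{o(1)}$, a negligible quantity stays negligible when multiplied by a fixed power of $L$.

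Choose a smooth convex function $\ell$, vanishing on $[0,\infty)$, such that $0\le\ell''\le L$, $|\ell'''|\le CL^3$, and
\[
\ell''=L\ \text{ on }[-L,-L^{-2}],\qquad \ell''=0\ \text{ on }(-\infty,-L-1].
\]
Then $\ell\ge0$ and $0\le-\ell'\le2L^2$. Let $g\in\R^D$ and $t_1,t_2,\ldots\in\R$ be standard Gaussian, independent of each other and of the $X_j$. Define $\tau$ by $\PP(t_1\ge\tau)=1/K$. Let $\vartheta$ be a smooth function which is $0$ up to $\tau-K^{-2}$, is $1$ from $\tau$ on, increases strictly in between, and satisfies $|\vartheta'|,|\vartheta''|\le CK^4$. The weights $\xi_j=\vartheta(t_j)$ satisfy
\[
\PP(\xi_j=1)=K^{-1},\qquad\PP(0<\xi_j<1)\le K^{-2}.
\]

Put $Y_j=X_j/\sqrt D$, and let $v$ be the minimizer of
\begin{equation}\label{F}
F(\theta)=\tfrac12|\theta|^2-\ip g\theta+\sum_{j=1}^n\xi_j\,\ell(\ip\theta{Y_j}).
\end{equation}
With $z_j=\ip v{Y_j}$, the minimizer and the Hessian at it satisfy
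\begin{equation}\label{stationary}
v=g-\sum_{j=1}^n\xi_j\ell'(z_j)Y_j,\qquad H=I+\sum_{j=1}^n\xi_j\ell''(z_j)Y_jY_j^T\succeq I .
\end{equation}
By the implicit function theorem, $v$ is a smooth function of $g$ and $t=(t_1,\ldots,t_n)$, with $\partial v/\partial g=H^{-1}$. Define
\[
\bar v=\EE v,\qquad\sigma^2=\tfrac1D\EE|v-\bar v|^2,\qquad\gamma=\tfrac1D\EE\tr H^{-1}.
\]
Since $z\ell'(z)\ge0$, \eqref{stationary} gives $|v|^2\le\ip gv$. Together with Gaussian integration by parts, this shows that
\begin{equation}\label{size}
|v|\le|g|,\qquad \sigma^2\le\tfrac1D\EE|v|^2\le\tfrac1D\EE\ip gv=\gamma\le1 .
\end{equation}

Finally, let $y=Y_{n+1}$ be a new point. Let $v(s)$ and $H(s)$ be the minimizer and Hessian obtained when $g$ is replaced by $g+sy$, and put
\[
Z=\ip vy,\qquad\mu(y)=\ip{\bar v}y,\qquad\Gamma(s)=\frac d{ds}\ip{v(s)}y=\ip{H(s)^{-1}y}y .
\]

\begin{lemma}\label{cavity}
\textup{(a)} The quantity $\EE\,d\big(\mathrm{law}(Z\mid y),\mathcal N(\mu(y),\sigma^2)\big)$ is negligible.

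\textup{(b)} Outside an event of negligible probability, $\sup_{0\le s\le2L^2}|\Gamma(s)-\gamma|$ is bounded by a negligible quantity.
\end{lemma}

\begin{proof}
Write $\EE'$, $\Var'$ and $\Cov'$ for expectation, variance and covariance in $(g,t)$ alone.

We first show that $\EE'$ hardly depends on the population. Let $f$ be a function of $g$ and of the pairs $(t_j,X_j1_{\{\xi_j>0\}})$, $j\le n$, as are the entries of $v$ and $H$. We claim that
\begin{equation}\label{population}
\Var(\EE'f)\le\frac2K\,\EE f^2 .
\end{equation}
If $f$ depends on the first pair only, then $\EE'f$ is a constant plus $\EE'(f1_{\{\xi_1>0\}})$, and the claim follows from the Cauchy--Schwarz inequality. Thus, in each coordinate, $\EE'$ fixes the constants and maps functions of mean zero to functions of mean zero, with norm at most $\sqrt{2/K}$. The tensor product of these operators has the same property (compare \cite{Wi}). Integrating out $g$ first, we obtain \eqref{population}.

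Next we bound derivatives. Let $Y$ be the matrix with rows $Y_1,\ldots,Y_n$, and let $\Omega$ be the event $\|Y\|\le K$. By \eqref{matrix}, $\PP(\Omega^c)\le C/K$. Put $u=YH^{-1}y\in\R^n$. Its entries are $\ip{H^{-1}Y_j}y$, and $y$ is independent of $H$ and $Y$. So (i) gives
\begin{equation}\label{u}
\EE\,1_\Omega\|u\|_4^4\le n\kappa K^4D^{-2}\le K^CD^{-1}.
\end{equation}
The first and second partial derivatives of $\phi(z,t)=\vartheta(t)\ell'(z)$ are bounded by $K^C$. Differentiate \eqref{stationary} twice along a line with unit direction $(\dot g,\dot t)$. With products of vectors in $\R^n$ taken entrywise, we get
\[
H\dot v=\dot g-Y^T(\phi_t\dot t),\qquad H\ddot v=-Y^Tq,\qquad q=\phi_{zz}\dot z^2+2\phi_{zt}\dot z\dot t+\phi_{tt}\dot t^2,
\]
where $\dot z=Y\dot v$. On $\Omega$ it follows that $|\dot v|$, $|\dot z|$ and $\|q\|_1$ are at most $K^C$. Moreover, with $\Gamma=\Gamma(0)$,
\[
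\ddot Z=-\ip uq,\qquad\dot\Gamma=-\ip{u^2}{\phi_{zz}\dot z+\phi_{zt}\dot t}.
\]
Hence, on $\Omega$, the derivatives in $(g,t)$ satisfy
\begin{equation}\label{derivatives}
|\nabla Z|\le K^C|y|,\qquad\|\nabla^2Z\|\le K^C\|u\|_4,\qquad|\nabla\Gamma|\le K^C\|u\|_4^2 .
\end{equation}

To prove (a), apply \eqref{clt} with $X_1,\ldots,X_n$ and $y$ fixed. By \eqref{u} and \eqref{derivatives}, $\EE1_\Omega\Theta\le K^CD^{-1/4}$. So the conditional law of $Z$ is at negligible expected distance from $\mathcal N(\EE'Z,\Var'Z)$. We have
\[
d\big(\mathcal N(a,s^2),\mathcal N(\mu,\sigma^2)\big)\le|a-\mu|+|s^2-\sigma^2|^{1/2},
\]
and $d$ is convex in each argument. It therefore suffices to show that $\EE'Z-\mu(y)$ and $\Var'Z-\sigma^2$ have negligible $L_1$ norms.

Let $\Sigma=\Cov(v)$. Apply \eqref{population}, for fixed $y$, to $Z$ and to $(Z-\mu(y))^2$. Averaging over $y$ and using (i) and \eqref{size}, we find
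\[
\EE\big(\EE'Z-\mu(y)\big)^2\le\frac2K,\qquad
\EE\Big(\EE'(Z-\mu(y))^2-\ip{\Sigma y}y\Big)^2\le\frac{C\kappa}K .
\]
This settles the mean. It also shows that $\Var'Z-\ip{\Sigma y}y$ has negligible $L_1$ norm.

Now let $B=\EE(1_\Omega\Cov'(v))$. The Gaussian Poincar\'e inequality gives $\|B\|\le K^C$. If an orthogonal map $R$ preserves the law of $X$, then applying $R$ to $g$ and to all the $X_j$ preserves their joint law and the event $\Omega$, and replaces $v$ by $Rv$. So $B$ commutes with $R$, and so does $\EE H^{-1}$. The matrix
\[
\Sigma-B=\EE(1_{\Omega^c}\Cov'(v))+\Cov(\EE'v)
\]
is positive semidefinite, and its trace is at most $CD/K$ by \eqref{size} and \eqref{population}. Thus (ii) gives
\[
\EE|\ip{\Sigma y}y-\sigma^2|\le D^{-c}\|B\|+\tfrac2D\tr(\Sigma-B),
\]
which is negligible. This proves (a).

For (b), the Poincar\'e inequality, \eqref{u} and \eqref{derivatives} give $\EE1_\Omega(\Gamma-\EE'\Gamma)^2\le K^C/D$. Since $0\le\Gamma\le|y|^2$ and $\EE|y|^4\le\kappa$, \eqref{population} gives
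\[
\EE\big(\EE'\Gamma-\ip{(\EE H^{-1})y}y\big)^2\le2\kappa/K .
\]
By (ii), $\EE|\ip{(\EE H^{-1})y}y-\gamma|\le D^{-c}$. Markov's inequality now proves (b) at $s=0$.

Outside a further event of negligible probability, $\Omega$ holds, $|y|\le K$ and $\|u\|_4\le D^{-1/8}$. The vector $u(s)=YH(s)^{-1}y$ is the derivative of $Yv(s)$, and so
\[
u'(s)=-YH(s)^{-1}Y^T\big(\phi_{zz}u(s)^2\big),\qquad\|u'(s)\|_4\le|u'(s)|\le K^C\|u(s)\|_4^2 .
\]
As long as $\|u(s)\|_4\le2D^{-1/8}$, the last bound is at most $K^CD^{-1/4}$. Hence $\|u(s)\|_4\le2D^{-1/8}$ throughout $[0,2L^2]$. By \eqref{derivatives}, $|\Gamma'(s)|\le K^CD^{-1/4}$ on this interval, and (b) follows.
\end{proof}

\begin{lemma}\label{small}
For all large $D$, we have $\EE|v|^2\le L^{-1/2}D$.
\end{lemma}

\begin{proof}
Let $v^+$ and $H^+$ be the minimizer and Hessian when the sum in \eqref{F} runs to $n+1$. Put $\xi=\xi_{n+1}$, $z=\ip{v^+}y$ and $\alpha=-\xi\ell'(z)\in[0,2L^2]$. By \eqref{stationary}, $v^+=v(\alpha)$. Therefore
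\begin{equation}\label{insert}
z=Z+\int_0^\alpha\Gamma(s)\,ds,\qquad H^+=H(\alpha)+\xi\ell''(z)yy^T,\qquad|v^+-v|\le2L^2|y| .
\end{equation}
Note that $\xi$ is independent of $y$, $Z$ and the function $\Gamma$.

We first show that $\EE\mu(y)^2=|\bar v|^2/D$ is negligible. The $n+1$ pairs $(t_j,Y_j)$ are exchangeable, so \eqref{stationary} gives $\EE v^+=(n+1)\EE(\alpha y)$. Take the inner product with $\bar v$, and recall that $|\bar v|^2\le D$. Separating the event $0<\xi<1$, we get
\begin{equation}\label{mean}
|\bar v|^2\le\frac{n+1}K\,\EE\big(\alpha\mu(y)\mid\xi=1\big)+\frac{2L^2(n+1)}{K^2}+2L^2\sqrt D .
\end{equation}
The function $\psi=-\ell'\circ(\mathrm{id}+\gamma\ell')^{-1}$ is nonincreasing, $L$-Lipschitz and bounded by $2L^2$. When $\xi=1$, the first identity in \eqref{insert} says that
\[
\alpha=\psi\Big(Z+\int_0^\alpha(\Gamma(s)-\gamma)\,ds\Big).
\]
Let $\Psi(a)$ be the mean of $\psi$ under $\mathcal N(a,\sigma^2)$. By Lemma \ref{cavity}, the difference $\EE(\alpha\mid y,\xi=1)-\Psi(\mu(y))$ has negligible $L_1$ norm. It is bounded by $2L^2$, so its $L_2$ norm is negligible too. Since $\Psi$ is nonincreasing and $\EE\mu(y)=0$,
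\[
\EE\,\Psi(\mu(y))\mu(y)=\EE\big(\Psi(\mu(y))-\Psi(0)\big)\mu(y)\le0 .
\]
Thus \eqref{mean} shows that $|\bar v|^2/D$ is negligible.

Suppose now that $\EE|v|^2>L^{-1/2}D$ along a subsequence. By \eqref{size} and what we have just proved, $\gamma\ge L^{-1/2}$ and $\frac12L^{-1/2}\le\sigma^2\le1$. Also, the law of $Z$ is at negligible distance from $\mathcal N(0,\sigma^2)$. Test against an $L$-Lipschitz function with values in $[0,1]$ which equals $1$ on $[-L+1,-4/L]$ and vanishes outside $[-L,-3/L]$. As $L\to\infty$ and $\sigma L\to\infty$, this and Lemma \ref{cavity}(b) show that the event
\[
\mathcal E=\Big\{-L\le Z\le-3/L\ \text{ and }\ \gamma/2\le\Gamma(s)\le2\text{ for all }s\in[0,2L^2]\Big\}
\]
has probability at least $\frac12-o(1)$.

Assume that $\mathcal E$ holds and $\xi=1$. Then $z\ge Z\ge-L$. If $z>-L^{-2}$, then $\alpha\le1/L$, and \eqref{insert} gives $z\le-1/L$, which is absurd. So $\ell''(z)=L$. The Sherman--Morrison formula yields
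\[
\xi\ell''(z)\ip{(H^+)^{-1}y}y=\frac{L\Gamma(\alpha)}{1+L\Gamma(\alpha)}\ge1-2L^{-1/2}.
\]
On the other hand, we always have
\[
\sum_{j=1}^{n+1}\xi_j\,\ell''(\ip{v^+}{Y_j})\ip{(H^+)^{-1}Y_j}{Y_j}=\tr\big(I-(H^+)^{-1}\big)\le D,
\]
and the terms of this sum are nonnegative and identically distributed. Taking expectations, we obtain
\[
D\ge\frac{n+1}K\Big(\frac12-o(1)\Big)\ge\Big(1+\frac\delta2-o(1)\Big)D,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Consider the cone
\[
\mathcal C=\{\theta:\ \ip\theta{X_j}\ge0\text{ for all }j\le n\text{ with }\xi_j>0\},
\]
which is independent of $g$. Let $h$ be the support function of its intersection with the unit ball. The sum in \eqref{F} vanishes on $\mathcal C$, so
\[
-\tfrac12h(g)^2=\min_{\mathcal C}F\ge F(v)\ge-|g||v| .
\]
Lemma \ref{small} now gives $\EE h(g)\le2L^{-1/8}\sqrt D$.

We finish by a version of Mendelson's small-ball argument \cite{Me}. Take $m=\lceil\delta D\rceil$ further independent copies $X_1',\ldots,X_m'$ of $X$. Writing $a_-=\max(-a,0)$, put
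\[
\Delta=\sup_{\theta\in\mathcal C,\ |\theta|\le1}\Big(\EE_X\ip\theta X_--\frac1m\sum_{j=1}^m\ip\theta{X_j'}_-\Big)\ge0 .
\]
Let $g_1',\ldots,g_m'$ be new standard Gaussian variables. Symmetrization, contraction, and the comparison of Rademacher with Gaussian averages \cite[Chapters 4 and 6]{LT} give
\[
\EE\Delta\le\frac Cm\,\EE h\Big(\sum_jg_j'X_j'\Big).
\]
The mean of a convex function under a centred Gaussian law increases with the covariance. So, by \eqref{matrix},
\[
\EE\Delta\le\frac Cm\,\EE\Big\|\sum_jX_j'X_j'^T\Big\|^{1/2}\,\EE h(g)\le C\delta^{-1}A^{1/2}L^{-1/8}.
\]
For a unit vector $\theta$, H\"older's inequality and (i) give $\EE\ip\theta X_-=\frac12\EE|\ip\theta X|\ge\frac12\kappa^{-1/2}$. If some nonzero $\theta\in\mathcal C$ is nonnegative at all the $X_j'$, then $\Delta\ge\frac12\kappa^{-1/2}$. This has probability at most $C/(\delta A)$, which tends to zero.

Thus, with probability tending to one, the origin is interior to the convex hull of the $X_j'$ and of those $X_j$, $j\le n$, for which $\xi_j>0$. Conditionally on $t$, these points are independent copies of $X$. Their number is at most $(2+3\delta)D$ with probability tending to one. Since $\delta$ is arbitrary, the proof is complete.
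\end{proof}

\begin{corollary}\label{logconcave}
For each $d$, take $M$ independent points from a log-concave probability density on $\R^d$, for instance the uniform density on a convex body. Fix $\delta>0$. As $d\to\infty$, the probability that their convex hull contains the barycentre tends to $1$ if $M\ge(2+\delta)d$, and to $0$ if $M\le(2-\delta)d$.
\end{corollary}

\begin{proof}
After an affine map, the law is centred and has identity covariance. Borell's lemma gives (i) with $\kappa=C\log^2d$. By \cite{Kl}, $\Var f(X)\le C\log d\;\EE|\nabla f(X)|^2$ for smooth $f$. Hence $\Var\ip{BX}X\le C\|B\|^2d\log d$, which gives (ii). The origin lies on the boundary of the convex hull with probability zero.
\end{proof}

\section{Estimates on $T(N,k)$}

We now answer the first question of the introduction. Throughout this section and the next, $N\to\infty$ and $1\le k=o(N)$. Since $(N/k)^k\le D\le(eN/k)^k$, we have
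\begin{equation}\label{range}
9^k=D^{o(1)},\qquad\log D=o(N).
\end{equation}

\begin{theorem}\label{threshold}
If $N\to\infty$ and $1\le k=o(N)$, then $T(N,k)/D\to2$ in probability.
\end{theorem}

Inequality \eqref{wendel} does not by itself give the lower bound. A law with few atoms may place the origin on the boundary of the convex hull, and we must show that a random set carries no such law. We begin with a rank estimate due to Keevash and Sudakov \cite{KS}, and include its short proof. Put $b(l,r)=\sum_{j=0}^r\binom lj$ for $l\ge0$, and $b(l,r)=0$ for $l<0$.

\begin{lemma}\label{rank}
Let $p$ be an odd prime, let $n,r,u\ge0$ be integers, and let $x$ be uniform on $\{-1,1\}^n$. A subspace over $\FF_p$ of dimension less than $b(n-u,r)$ contains the vector $(x^S)_{0\le|S|\le r}$ with probability less than $2^{-u}$.
\end{lemma}

\begin{proof}
We may assume that $l=n-u\ge0$. Let $E$ be a subset of the cube with at least $2^l$ points. The standard monomials of the ideal of $E$, for any monomial order, form a basis of the $\FF_p$-valued functions on $E$. They are of the form $x^S$, $S\in\mathcal F$, where the family $\mathcal F$ is closed under taking subsets. It suffices to show that $\mathcal F$ has at least $b(l,r)$ members of size at most $r$.

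If $\mathcal F$ has at most $\binom lj$ members of size $j$ for every $j>r$, this follows from $|\mathcal F|\ge2^l$. Otherwise, the Kruskal--Katona theorem shows that $\mathcal F$ has at least $\binom li$ members of size $i$ for every $i\le r$.
\end{proof}

The linear independence of a single random sample of such vectors was studied in \cite{ASW,BV}. We need a statement which holds for exponentially many subsets of the sample at once. The proof exposes one coordinate at a time and uses H\"older's inequality in the manner of Hal\'asz \cite{Ha}. A similar combination is used for Hadamard matrices in \cite{FJZ}.

\begin{lemma}\label{spark}
Fix $0<\delta<1$. With probability tending to one, any $\lfloor(1-\delta)D\rfloor$ of the vectors $W(x_1),\ldots,W(x_{3D})$ are linearly independent.
\end{lemma}

\begin{proof}
Fix a prime $p$ with $p^\delta\ge64$. Dependent integer vectors satisfy a relation with coprime integer coefficients, and this relation remains nontrivial modulo $p$. So it suffices to exclude relations over $\FF_p$ with $s$ nonzero coefficients, for $1\le s\le(1-\delta)D$. For $w\in(\FF_p\setminus\{0\})^s$, let $\pi(w)$ be the probability that $\sum_{j\le s}w_jW(x_j)=0$ over $\FF_p$.

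Let $1\le m\le s$ and $1\le u\le N/8$ be integers, and put
\[
h=\lfloor s/m\rfloor,\qquad\rho_m=\frac1p\sum_{a=0}^{p-1}\Big|\cos\frac{2\pi a}p\Big|^m,\qquad R=\min\big(uh/2,\ 2^{-8uk/N}D\big).
\]
We claim that, if $k\le N/8$, then
\begin{equation}\label{fixedw}
\pi(w)\le Nm\,2^{h-uh/2}+\rho_m^R .
\end{equation}

For $i\le N$, let $v_{ji}$ be the vector with entries $x_j^S$, where $S\subset\{1,\ldots,i-1\}$ and $0\le|S|\le k-1$. Grouping the monomials by their last variable turns the relation into the $N$ equations
\begin{equation}\label{columns}
\sum_{j\le s}w_j\,x_j(i)\,v_{ji}=0,\qquad i=1,\ldots,N .
\end{equation}
Fix $m$ disjoint groups of $h$ indices $j$, and let
\[
r_i=\min\big(\lceil h/2\rceil,\ b(i-1-u,k-1)\big).
\]
Call $i$ \emph{bad} if, in some group, the vectors $v_{ji}$ have rank less than $r_i$. In such a group, at least $h/2$ of the vectors lie in the span of their predecessors, and these spans have dimension less than $r_i$. By Lemma \ref{rank}, the probability that some $i$ is bad is at most $Nm2^{h-uh/2}$.

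Now condition on the first $i-1$ coordinates of all the points. This determines the $v_{ji}$, and decides the earlier equations. If $i$ is not bad, choose in the $l$-th group a set $J_l$ of $r_i$ indices with independent vectors $v_{ji}$. Let $\omega$ be a uniformly random linear functional over $\FF_p$. The values $w_j\omega(v_{ji})$, $j\in J_l$, are independent and uniform. By Fourier inversion and H\"older's inequality, the conditional probability of the $i$-th equation in \eqref{columns} is at most
\[
\EE_\omega\prod_{l=1}^m\prod_{j\in J_l}\Big|\cos\frac{2\pi w_j\omega(v_{ji})}p\Big|\le\prod_{l=1}^m(\rho_m^{r_i})^{1/m}=\rho_m^{r_i}.
\]
To obtain \eqref{fixedw}, it remains to check that $\sum_ir_i\ge R$. If $b(N-2u,k-1)\ge\lceil h/2\rceil$, then each of the last $u$ numbers $r_i$ is at least $h/2$. Otherwise,
\[
\sum_{i\le N-u}r_i=\sum_{j=1}^k\binom{N-2u}j\ge\Big(1-\frac{2u}{N-k}\Big)^kD\ge2^{-8uk/N}D .
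\]
This proves the claim.

We apply it in two ranges, separated by a small constant $\beta=\beta(p)>0$. Suppose first that $s\le\beta D$, and put $\lambda=\log_2(9pD/s)$. There are at most $\binom{3D}sp^s\le2^{\lambda s}$ possible relations of length $s$, and $2^{\lambda s}\ge D\ge N$. Take $m=1$ and $u=\lceil12\lambda\rceil$, which is $o(N)$ by \eqref{range}. For large $N$ we have $8uk/N\le\lambda/2$. Hence, if $\beta$ is small enough,
\[
2^{-8uk/N}D\ge\frac{2^{\lambda/2}}{9p}\,s\ge\frac{us}2 .
\]
Since $\rho_1\le\rho_2^{1/2}=2^{-1/2}$, \eqref{fixedw} gives $\pi(w)\le N2^{-5\lambda s}+2^{-3\lambda s}\le2\cdot2^{-3\lambda s}$. The relations of length $s$ thus have total probability at most $2D^{-2}$, and this range contributes at most $2/D$.

Suppose next that $\beta D<s\le(1-\delta)D$. As $p$ is odd, we can fix $m$ with $\rho_m\le2/p$. For large $N$ we have $h\ge\beta D/(2m)$. So we can fix a constant $u$ such that $uh/2\ge D$ and the first term in \eqref{fixedw} is at most $p^{-D}$. Then $R=(1-o(1))D$, and $\pi(w)\le(3/p)^D$ for large $N$. This range contains at most $2^{3D}p^{(1-\delta)D}$ relations in all. It therefore contributes at most $(24p^{-\delta})^D$, which tends to zero.
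\end{proof}

\begin{proof}[Proof of Theorem \ref{threshold}]
The vector $X=W(x_1)$ has mean zero and identity covariance, and $|X|^2=D$. Bonami's lemma \cite[Chapter 9]{OD} gives condition (i) of Theorem \ref{general} with $\kappa=9^k$, which is admissible by \eqref{range}. For each point $a$ of the cube, the diagonal matrix with entries $a^S$ preserves the law of $X$. A matrix $B$ which commutes with all of these is diagonal, and then $\ip{BX}X=\tr B$. So (ii) holds as well. It follows that, for each fixed $\delta>0$, we have $T(N,k)\le(2+\delta)D$ with probability tending to one.

For the lower bound, fix $0<\delta<1/2$, and put $M=\lfloor(2-3\delta)D\rfloor$ and $d=\lfloor(1-\delta)D\rfloor$. Suppose that $T(N,k)\le M$ and that the conclusion of Lemma \ref{spark} holds. The first $M$ points carry an extremal law, which must have at least $d+1$ atoms. Their images under $W$ form a simplex of dimension at least $d$, with the origin in its relative interior.

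Let $G$ be an independent standard Gaussian $d\times D$ matrix. Almost surely it maps the span of this simplex onto $\R^d$, and then
\[
0\in\inter\conv\{GW(x_1),\ldots,GW(x_M)\}.
\]
Applying \eqref{wendel} conditionally on $G$, we conclude that
\[
\PP\big(T(N,k)\le M\big)\le\PP\big(\mathrm{Bin}(M-1,\tfrac12)\ge d\big)+o(1)=o(1).\qedhere
\]
\end{proof}

\begin{remark}
For $k=2$ the threshold is $(1+o(1))N^2$. By \cite{AM}, and assuming the Unique Games Conjecture, a random predicate on $N$ bits with $\lceil(1+\delta)N^2\rceil$ accepting inputs is therefore approximation resistant with probability tending to one. With $\lfloor(1-\delta)N^2\rfloor$ accepting inputs, the probability that the criterion of \cite{AM} applies tends to zero.
\end{remark}

\begin{remark}
For fixed $k$, the upper bound extends to any fixed marginal $P_1$ with finitely many atoms, say $q\ge2$. Take an orthonormal basis $1,f_1,\ldots,f_{q-1}$ of $L_2(P_1)$. Let $X$ list the products of the $f_l$ over between $1$ and $k$ distinct coordinates, so that now $D=\sum_{j=1}^k\binom Nj(q-1)^j$. Condition (i) follows from boundedness and hypercontractivity \cite[Chapter 10]{OD}. Each coordinate affects at most $kD/N$ entries of $X$, and each entry involves at most $k$ coordinates. The Efron--Stein inequality then gives $\Var\ip{BX}X=O(\|B\|^2D^2/N)$, and (ii) follows. Thus, with probability tending to one, $\lceil(2+\delta)D\rceil$ samples from $\otimes^NP_1$ carry a law all of whose $k$-fold marginals equal $\otimes^kP_1$.
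\end{remark}

\section{Estimates on $V(N,k)$}

The results of the preceding section show that a small random set contains the support of a large extremal law. This is possible only if there are very many such laws, and it answers our second question.

\begin{theorem}\label{count}
If $N\to\infty$ and $1\le k=o(N)$, then
\[
\log_2V(N,k)=(1+o(1))ND .
\]
Moreover, for each fixed $0<\delta<1$, the proportion of extremal points with at most $(1-\delta)D$ atoms is at most $2^{-(\delta-o(1))ND}$.
\end{theorem}

\begin{proof}
The cube has at most $2^{Ns}$ nonempty subsets of size at most $s$. An extremal law is determined by its support, so $V(N,k)\le2^{N(D+1)}$. For the same reason, at most $2^{(1-\delta)ND}$ extremal laws have at most $(1-\delta)D$ atoms. Both assertions will therefore follow from a matching lower bound on $V(N,k)$.

Fix $0<\delta'<1$. By Theorem \ref{threshold} and Lemma \ref{spark}, for large $N$ the points $x_1,\ldots,x_{3D}$ carry an extremal law with more than $(1-\delta')D$ atoms with probability at least $1/2$. A given set of $s$ points is contained in this sample with probability at most $(3D\,2^{-N})^s$. Hence
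\[
V(N,k)\ge\frac12\Big(\frac{2^N}{3D}\Big)^{(1-\delta')D}.
\]
Since $\log D=o(N)$ and $\delta'$ is arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Exchangeability changes the count completely. An exchangeable law is determined by the distribution of the sum of the coordinates, which takes $N+1$ values and is subject to $k+1$ linear constraints. So the exchangeable Rademacher polytope of \cite{PS1} has at most $(N+1)^{k+1}$ extremal points. For pairwise independence this bound is cubic in $N$, whereas Theorem \ref{count} gives $V(N,2)=2^{(1/2+o(1))N^3}$.
\end{remark}

\end{document}
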